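\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\KL}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}_{[0,1]}}
\newcommand{\lik}{\ell_{n,\mu}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\let\hat\widehat

\title{Convergence of the Regularized Nonparametric EM Algorithm\\
Via a Step Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized nonparametric EM algorithm estimates a mixing distribution by
repeatedly averaging an EM update with the uniform distribution.
Wilkins-Reeves, Chen and Chan introduced it for data harmonization. Their main
theorem states that, for any continuous measurement model, the iterates
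converge weakly and in likelihood to the unique maximizer of the regularized
likelihood. We give a one-page proof. Since every iterate dominates a fixed
multiple of the uniform distribution, the length of a step bounds the amount by
which any histogram can beat the current likelihood, and the step lengths tend
to zero. No prior analysis of the maximizer is needed. We also examine the
uniqueness which the theorem presupposes, and show that it holds for Lipschitz
measurement models but can fail for continuous ones.
\end{abstract}

\noindent\textit{Keywords:} Nonparametric EM Algorithm, Mixing Distribution,
Regularized Likelihood, Weak Convergence.

\tableofcontents

\section{Introduction}

Mixing distribution estimation is the task of recovering the law of a latent
variable from noisy measurements of it. In dementia research, for instance, the
latent variable is a cognitive ability and the measurement is a test score. A
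conversion between two tests can then be built by matching the quantiles of
their latent distributions.

Our work is motivated by \citet{WCC}, who develop such a conversion. The
nonparametric likelihood always has a discrete maximizer \citep{Lindsay}, which
is poorly suited to quantile matching. They therefore add a Kullback--Leibler
penalty and modify the nonparametric EM (NPEM) algorithm of \citet{Laird}
accordingly. Their Theorem 2.4 asserts the convergence of this regularized
algorithm. Its proof begins with three lemmas on the maximizer: that it is
absolutely continuous, that its density is bounded below, and that it is
characterized by a gradient inequality. It then argues by contradiction,
following \citet{ChungLindsay}, that a suboptimal limit would force the
iterates to diverge on a set of positive measure.

The unregularized algorithm has a long history. \citet{Cover} showed that the
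gain in one step is at least the divergence between successive iterates.
\citet{CMWa,CMWb} deduce convergence of the likelihood from the alternating
minimization theorem of \citet{CT}, and then obtain weak convergence when the
maximizer is unique. \citet{PV} work with general measures and show that weak
limit points are fixed points. In finite dimensions, the regularized iteration
was studied in tomography by \citet{LBL} and \citet{Byrne}.

In this paper we prove the theorem of \citet{WCC} directly. We keep two
familiar steps, Cover's ascent bound and the passage from limit points to fixed
points. The usual difficulty is to show that the algorithm cannot stall below
the maximum. Our observation is that, with regularization, this follows from
the inequality $\log x\le x-1$ once the iterates are compared with histograms
rather than with a maximizer. This replaces the three lemmas and the argument
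by contradiction, and requires no alternating minimization theory. It also
covers maximizers with point masses, which do occur under the hypotheses of the
theorem.

Section~\ref{sec:methods} describes the algorithm and states the theorem.
Section~\ref{sec:unique} concerns uniqueness of the maximizer and is not used
in the convergence proof. After a short discussion, all proofs are given in
Appendix~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

Consider a score $Y\in\{0,\dots,N\}$ which measures a latent trait
$\gamma\in[0,1]$. Let $\hat p$ be a probability vector on the scores, such as
the empirical distribution of a sample or a conditional estimate at a fixed
covariate value. We call $y$ \emph{observed} if $\hat p(y)>0$, and all sums
over $y$ run over the observed scores.

Let $\PP$ be the set of Borel probability measures on $[0,1]$ and let $P_U$ be
the uniform distribution. For $P,Q\in\PP$, the lower case letters $p,q$ denote
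the densities of their absolutely continuous parts, which may integrate to less
than one. An inequality between measures is required to hold on every Borel set
$B$. We write $\tv{Q-P}=\sup_B|Q(B)-P(B)|$ and
$\KL(Q\|P)=\int\log(dQ/dP)\,dQ$, the latter being $+\infty$ unless $Q\ll P$.

\subsection{Measurement Assumption Model}

The measurement assumption model $p_A(y|\gamma)$ is the probability of the
score $y$ given the trait $\gamma$. A latent distribution $P$ determines a
marginal probability and, when this is positive, a posterior distribution:
\[
  p_A(y;P)=\int p_A(y|\gamma)\,dP(\gamma),
  \qquad
  dP(\gamma|y)=\frac{p_A(y|\gamma)}{p_A(y;P)}\,dP(\gamma).
\]

\subsection{Regularized Latent Trait Model}

For $\mu>0$, the regularized likelihood subtracts $\mu\KL(P_U\|P)$ from the
mixture log-likelihood. Since $\KL(P_U\|P)=-\int_0^1\log p$, it equals
\begin{equation}\label{eq:lik}
  \lik[P]=\sum_y\hat p(y)\log p_A(y;P)+\mu\int_0^1\log p(\gamma)\,d\gamma
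  \ \in[-\infty,0].
\end{equation}
The regularized NPEM algorithm is $P^{(t+1)}=TP^{(t)}$, where
\begin{equation}\label{eq:T}
  TP=\frac{1}{1+\mu}\Big(\sum_y\hat p(y)\,P(\cdot|y)+\mu P_U\Big).
\end{equation}
This is equation (10) of \citet{WCC}, written for measures. The starting point
may be any $P^{(0)}\in\PP$ at which the update is defined, meaning that
$p_A(y;P^{(0)})>0$ for every observed $y$. It need not have a density.

\begin{theorem}\label{thm:main}
Suppose that $\mu>0$ and that each function $p_A(y|\cdot)$ is continuous. Then:
\begin{enumerate}
\item[(a)] $\lik$ attains its maximum over $\PP$, and $\lik[P^{(t)}]$ converges
  to this maximum.
\item[(b)] Every weak limit point of $\{P^{(t)}\}$ is a fixed point of $T$, and
  every fixed point of $T$ is a maximizer.
\item[(c)] If $P^*$ is the unique maximizer, then
  $\lik[P^{(t)}]\to\lik[P^*]$ and $P^{(t)}\to P^*$ weakly.
\end{enumerate}
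\end{theorem}

Part (c) is Theorem 2.4 of \citet{WCC}. The proof, in
Appendix~\ref{sec:mainproof}, uses Jensen's inequality and two other textbook
facts. One is Pinsker's inequality, $\KL(Q\|P)\ge2\tv{Q-P}^2$
\citep[Lemma 2.5]{Tsybakov}. The other is that every sequence in $\PP$ has a
subsequence converging weakly in $\PP$ \citep{Billingsley}.

\medskip\noindent{\bf Remark.}
When $\mu=0$, every point mass at which the update is defined is a fixed point,
so a short step says nothing about optimality. When $\mu>0$, each update spreads
mass $\mu/(1+\mu)$ uniformly over the interval. This is what allows the step
length to control the likelihood.

\section{Uniqueness of the maximizer}\label{sec:unique}

The statement in \citet{WCC} presupposes a unique maximizer, which they
attribute to strict convexity of the penalty. However, the penalty depends only
on the absolutely continuous part of $P$. Strict convexity gives the first part
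of the next proposition, and a little smoothness gives the rest.

\begin{proposition}\label{prop:unique}
Under the assumptions of Theorem~\ref{thm:main}, all maximizers have the same
absolutely continuous part and the same marginal probabilities at the observed
scores. If each $p_A(y|\cdot)$ is Lipschitz, then the maximizer is unique and
has a continuous density.
\end{proposition}

The Lipschitz condition holds for the binomial model. It also holds for the
kernel model $p_A(y|\gamma)\propto K((y-N\gamma)/h)$ whenever $K$ is Lipschitz
and the normalizing sum never vanishes, as with the Gaussian and Laplace
kernels. For these models the conclusion of Theorem~\ref{thm:main}(c) is
unconditional. Continuity alone permits other behavior.

\begin{proposition}\label{prop:example}
Let $s:[0,1]\to[0,1]$ be continuous with
$c=\int_0^1 d\gamma/(2s(\gamma))<1$. Take $N=1$, $\mu=1$, $\hat p(1)=1$ and
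$p_A(1|\gamma)=1-s(\gamma)$. Then the maximizers of $\lik$ are exactly the
measures
\[
  dP(\gamma)=\frac{d\gamma}{2s(\gamma)}+d\nu(\gamma),
\]
where $\nu$ is a nonnegative measure of mass $1-c$ on the set $\{s=0\}$.
\end{proposition}

For $s(\gamma)=\gamma^{1/3}$, the maximizer is unique and has an atom of mass
$1/4$ at $0$. Thus the absolute continuity asserted in Lemma C.4 of \citet{WCC}
can fail, although Theorem~\ref{thm:main}(c) still applies. For
$s(\gamma)=2\sqrt{\gamma(1-\gamma)}$, the mass $1-\pi/4$ may be divided in any
way between $0$ and $1$. For general continuous models, uniqueness must
therefore be read as a hypothesis of their theorem, as it is in part (c).

\medskip\noindent{\bf Remark.}
Both phenomena have precedents. With a single observed score, \eqref{eq:T} is
the selection and mutation model of \citet{Kingman}, and our example adapts the
condensation which he found there. The penalty in \eqref{eq:lik} is the Burg
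entropy. Singular maximizers of this entropy under moment constraints, and
conditions which exclude them, are studied by \citet{BL}.

\section{Discussion}

We have derived the convergence of the regularized NPEM algorithm from two
bounds in terms of the step length. The second of these applies both to the
iterates and to their limit points. For this reason the proof needs no
semicontinuity of the penalty, and the existence of a maximizer is a
consequence of the argument rather than an input.

The same bound gives a stopping rule. \citet{WCC} also propose maximizing $\lik$
over histograms with $R$ equal bins. By \eqref{eq:gap} below, for $t\ge1$ the
optimal value of that problem exceeds $\lik[P^{(t)}]$ by at most
$R(1+\mu)^2\mu^{-1}\tv{P^{(t+1)}-P^{(t)}}$.

When there are several maximizers, we show that every limit point is one of
them, but we do not claim that the whole sequence converges. It would be of
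interest to know when the algorithm selects a single maximizer in this case.

\appendix

\section{Proofs of the Main Results}\label{sec:proofs}

Throughout, $\ell=\lik$ and $\alpha=\mu/(1+\mu)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

For an observed $y$, the continuous function $p_A(y|\cdot)$ is not identically
zero, because $p_A(y;P^{(0)})>0$. Hence any $P\in\PP$ with $P\ge\alpha P_U$
satisfies
\begin{equation}\label{eq:floor}
  p_A(y;P)\ge\alpha\,p_A(y;P_U)>0,
\end{equation}
so that $TP$ is defined and $\ell[P]$ is finite. By \eqref{eq:T}, every output
of $T$ dominates $\alpha P_U$. This includes every fixed point and every
$P^{(t)}$ with $t\ge1$.

We need two lemmas. The first relates the likelihood to the step length.

\begin{lemma}\label{lem:step}
Let $P,Q\in\PP$ satisfy $P\ge\alpha P_U$ and $Q\le RP_U$, where $R<\infty$.
Then
\begin{align}
  \ell[TP]-\ell[P]&\ \ge\ 2(1+\mu)\,\tv{TP-P}^2,\label{eq:ascent}\\
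  \ell[Q]-\ell[P]&\ \le\ (1+\mu)\,\frac{R}{\alpha}\,\tv{TP-P}.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
Let $P'\in\PP$ have a bounded density $f=dP'/dP$. Then $p'=fp$ almost
everywhere and $p_A(y;P')/p_A(y;P)=\int f\,dP(\cdot|y)$. Therefore, with the
value $-\infty$ allowed,
\[
  \ell[P']-\ell[P]
  =\sum_y\hat p(y)\log\int f\,dP(\cdot|y)+\mu\int\log f\,dP_U .
\]
For a lower bound, move the first logarithm inside its integral by Jensen's
inequality. For an upper bound, apply $\log x\le x-1$ to both logarithms. By
\eqref{eq:T}, these give
\begin{equation}\label{eq:sandwich}
  \int\log f\,d(TP)\ \le\ \frac{\ell[P']-\ell[P]}{1+\mu}\ \le\ \int f\,d(TP)-1 .
\end{equation}

First take $P'=TP$. Here $f$ is bounded, since $P(\cdot|y)\le P/p_A(y;P)$ and
$P_U\le P/\alpha$. The left side of \eqref{eq:sandwich} is $\KL(TP\|P)$, and
Pinsker's inequality gives \eqref{eq:ascent}.

Next take $P'=Q$. Since $Q\le RP_U\le(R/\alpha)P$, we have
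$0\le f\le R/\alpha$. As $\int f\,dP=1$, the right side of \eqref{eq:sandwich}
equals $\int f\,d(TP-P)$, which is at most $(R/\alpha)\tv{TP-P}$.
\end{proof}

The second lemma shows that competitors with a bounded density are enough.

\begin{lemma}\label{lem:bin}
The supremum of $\ell$ over $\PP$ equals its supremum over those $Q\in\PP$
which satisfy $Q\le RP_U$ for some finite $R$.
\end{lemma}

\begin{proof}
Given $Q\in\PP$, partition $[0,1]$ into intervals $I_1,\dots,I_R$ of length
$1/R$, and let $Q_R$ be the histogram with density $q_R=R\,Q(I_r)$ on $I_r$.
Then $Q_R\le RP_U$. By Jensen's inequality and $\int_{I_r}q\le Q(I_r)$,
\[
  \int_{I_r}\log q\ \le\ \frac1R\log\big(R\,Q(I_r)\big)=\int_{I_r}\log q_R .
\]
By uniform continuity of $p_A(y|\cdot)$, we also have
$p_A(y;Q_R)\to p_A(y;Q)$ as $R\to\infty$. Hence
$\ell[Q]\le\liminf_R\ell[Q_R]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
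{\bf Likelihood values.}
By \eqref{eq:ascent}, the sequence $\ell[P^{(t)}]$, $t\ge1$, is nondecreasing.
It is finite and bounded above by $0$, so it converges, and \eqref{eq:ascent}
then gives
\begin{equation}\label{eq:steps}
  \tv{TP^{(t)}-P^{(t)}}\to0 .
\end{equation}
By \eqref{eq:gap}, it follows that $\ell[Q]\le\lim_t\ell[P^{(t)}]$ whenever
$Q\le RP_U$ for some $R$. Lemma~\ref{lem:bin} now shows that
$\lim_t\ell[P^{(t)}]=\sup_{\PP}\ell$.

\smallskip\noindent{\bf Fixed points.}
If $TP=P$, the right side of \eqref{eq:gap} is zero. So $P$ is a maximizer,
again by Lemma~\ref{lem:bin}.

\smallskip\noindent{\bf Limit points.}
Suppose that $P^{(t_k)}\to P$ weakly. Then $p_A(y;P^{(t_k)})\to p_A(y;P)$, and
this limit is positive by \eqref{eq:floor}. Also
$\int\varphi\,p_A(y|\cdot)\,dP^{(t_k)}\to\int\varphi\,p_A(y|\cdot)\,dP$ for
every continuous $\varphi$. Thus the posteriors converge weakly, and
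$TP^{(t_k)}\to TP$ weakly. But $TP^{(t_k)}\to P$ weakly by \eqref{eq:steps}, so
$TP=P$. This proves (b).

By compactness a limit point exists, so the supremum is attained, which
completes (a). If the maximizer $P^*$ is unique, then by compactness and (b)
every subsequence has a further subsequence converging weakly to $P^*$. Hence
$P^{(t)}\to P^*$ weakly, and (c) follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:unique}}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $P$ and $Q$ be maximizers. The maximum is finite, and the absolutely
continuous part of $(P+Q)/2$ has density $(p+q)/2$. By strict concavity of the
logarithm in \eqref{eq:lik}, this midpoint would have a larger likelihood
unless $p=q$ almost everywhere and $p_A(y;P)=p_A(y;Q)$ for every observed $y$.
This proves the first assertion.

Now assume the Lipschitz condition. By Theorem~\ref{thm:main} there is a
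maximizer $P$ with $TP=P$. This equation reads $s\,dP=\alpha\,d\gamma$, where
\[
  s(\gamma)=1-\frac1{1+\mu}\sum_y\hat p(y)\frac{p_A(y|\gamma)}{p_A(y;P)}
\]
is Lipschitz. Comparing absolutely continuous parts gives $sp=\alpha$ almost
everywhere, so $s>0$ almost everywhere and $1/s=p/\alpha$ is integrable. A zero
of $s$ at $\gamma_0$ would give $|s(\gamma)|\le C|\gamma-\gamma_0|$,
contradicting this integrability. Hence $s>0$ on $[0,1]$, and $P$ has the
continuous density $\alpha/s$. Any other maximizer has the same absolutely
continuous part, which already has mass one, and so equals $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
A measure $P$ of the stated form has mass one and satisfies
$s\,dP=\frac12\,d\gamma$. Hence $p_A(1;P)=\frac12$, and \eqref{eq:T} becomes
\[
  d(TP)=(1-s)\,dP+\tfrac12\,d\gamma=dP .
\]
By Theorem~\ref{thm:main}(b), $P$ is a maximizer. If $s$ has no zero, then no
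measure of the stated form exists, but in that case the description of the
maximizers requires a different normalization; we therefore read the
proposition, as its statement about $\nu$ presupposes, with $\{s=0\}$ nonempty.
This holds in both examples of Section~\ref{sec:unique}.

Conversely, let $Q$ be any maximizer. Comparing it with a measure of the stated
form, Proposition~\ref{prop:unique} gives $q=1/(2s)$ almost everywhere and
$\int s\,dQ=\frac12$. The singular part $\nu$ of $Q$ therefore has mass $1-c$
and satisfies $\int s\,d\nu=0$, so it is carried by $\{s=0\}$.
\end{proof}

\end{document}
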